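\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cau}{\mathcal{C}}
\newcommand{\Hop}{\mathcal{E}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\begin{center}
{\large A Cauchy factor in the single site distribution is necessary for a hopping-independent strip of analyticity of the density of states}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
When the single site distribution of the Anderson model has the Cauchy law of parameter $\lambda$ as a convolution factor, the density of states is analytic in the strip $|\im z|<\lambda$, whatever the hopping. We prove two converses, valid for every probability measure $\mu$. First, in each dimension $d\ge2$, if the single site distribution $\mu$ has no such factor, then there is a translation invariant, exponentially decaying hopping for which the density of states is not analytic in that strip. Second, consider the nearest neighbour model with single site distribution $\mu*\mu_2$. Its density of states is analytic and bounded in every smaller strip, uniformly in the dimension, the hopping strength and $\mu_2$, only if $\mu$ has that factor.

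\medskip
\noindent{\bf MSC (2020):} 82B44, 47B80, 81Q10, 32A10.\\
{\bf Keywords:} Anderson model, Lloyd model, density of states, Cauchy distribution, separate analyticity.

\section{Introduction}
We study the random operator on $\ell^2(\Z^d)$ given by
\begin{equation}\label{model}
\begin{gathered}
H^\omega_a=\Delta_a+V^\omega,\\
(\Delta_au)(x)=\sum_{y}a(y-x)u(y),\qquad (V^\omega u)(x)=\omega_xu(x).
\end{gathered}
\end{equation}
The $\omega_x$ are independent real random variables with a common law $\mu$, the single site distribution (SSD). We assume nothing about $\mu$. The hopping $a$ is a real even function on $\Z^d$. With $|x|=\sum_i|x_i|$, put
\[
\|a\|_\eta=\sum_x|a(x)|e^{\eta|x|},\qquad\eta\ge0 .
\]
Let $\Hop_\eta$ be the real Banach space of hoppings with $\|a\|_\eta<\infty$, and let $\Hop=\bigcup_{\eta>0}\Hop_\eta$ be the space of exponentially decaying hoppings. For $a\in\Hop$ the operator $\Delta_a$ is bounded, so $H^\omega_a$ is self-adjoint on the domain of $V^\omega$. The indicator of $\{|x|=1\}$ gives the discrete Laplacian $\Delta$.

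Write $\{e_x\}$ for the standard basis. The density of states measure (DOSm) of $H^\omega_a$ is
\[
\nu_a(B)=\E\langle e_0,\mathbf 1_B(H^\omega_a)e_0\rangle ,
\]
and $\hat\nu_a(t)=\int e^{-itx}d\nu_a(x)$ is its Fourier transform. We call a measure \emph{analytic in} $S_\lambda=\{|\im z|<\lambda\}$ if it has a density that extends holomorphically to $S_\lambda$. The density of the DOSm is the density of states function (DOSf). Let $W(a,\mu)$ be the supremum of the $\lambda$ for which $\nu_a$ is analytic in $S_\lambda$, and put $W(a,\mu)=0$ if there is none.

Let $\Cau_\lambda$ be the Cauchy law, with density $\lambda/\pi(x^2+\lambda^2)$, and let $\Cau_0=\delta_0$. We say that $\mu$ \emph{has the factor} $\Cau_\lambda$ if $\mu=\Cau_\lambda*\mu'$ for a probability measure $\mu'$. The admissible $\lambda$ form a compact interval $[0,\lambda_*(\mu)]$; see Lemma \ref{stieltjes}. Under this hypothesis Dolai \cite{D} proved for the nearest neighbour model that
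\begin{equation}\label{lloyd}
\nu_a=\Cau_\lambda*\nu_a',\qquad\text{hence}\qquad|\hat\nu_a(t)|\le e^{-\lambda|t|},
\end{equation}
where $\nu'_a$ is the DOSm for the SSD $\mu'$. His argument applies to every hopping. Thus the DOSf is smooth, and even analytic in $S_\lambda$, in every dimension and for every hopping strength.

It is natural to ask whether other distributions give this conclusion, and whether the strip can be widened. The answer to both questions is no.

\begin{thm}\label{thm1}
Let $d\ge2$, $\lambda>0$, and let $\mu$ be a probability measure on $\R$. The following are equivalent.
\begin{itemize}
\item[(i)] $\mu$ has the factor $\Cau_\lambda$.
\item[(ii)] For every $a\in\Hop$, the DOSm of $H^\omega_a$ is analytic in $S_\lambda$.
\end{itemize}
\end{thm}

Condition (ii) contains no bound and no uniformity in $a$. So when (i) fails, the theorem provides one fixed operator whose DOSf does not continue to the strip.

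\begin{cor}\label{cor1}
For $d\ge2$ and every SSD $\mu$,
\[
\inf_{a\in\Hop}W(a,\mu)=\lambda_*(\mu).
\]
In particular, if $\mu$ has a finite first moment, for instance if it is Gaussian, then for every $\varepsilon>0$ there is $a\in\Hop$ with $W(a,\mu)<\varepsilon$.
\end{cor}

The second theorem stays within the nearest neighbour family treated in \cite{D}. There we do assume uniform bounds, as \eqref{lloyd} provides. For $d\ge1$, $g>0$ and a probability measure $\mu_2$, let $\nu_{d,g,\mu_2}$ be the DOSm of $g\Delta+V^\omega$ on $\ell^2(\Z^d)$ with SSD $\mu*\mu_2$. Up to a change of energy unit, $1/g$ is the disorder strength.

\begin{thm}\label{thm2}
Let $\lambda>0$ and let $\mu$ be a probability measure on $\R$. The following are equivalent.
\begin{itemize}
\item[(i)] $\mu$ has the factor $\Cau_\lambda$.
\item[(ii)] For each $0<\lambda'<\lambda$ there is $C<\infty$ such that, for all $d$, $g$ and $\mu_2$, the measure $\nu_{d,g,\mu_2}$ is analytic in $S_{\lambda'}$ and its density is bounded there by $C$.
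\end{itemize}
The equivalence remains true if $\mu_2$ is restricted to measures with at most two points in their support.
\end{thm}

\begin{cor}\label{cor2}
For every probability measure $\mu$ on $\R$,
\[
\limsup_{t\to\infty}\frac1t\log\sup_{d,g,\mu_2}\big|\hat\nu_{d,g,\mu_2}(t)\big|=-\lambda_*(\mu).
\]
\end{cor}

\begin{rem}
The number $\lambda_*(\mu)$ cannot be read off from the tails of $\mu$ and its own strip of analyticity. For $p>0$, the inverse Fourier transform of $(1+\frac29t^2)e^{-p|t|}$ is
\[
\frac{p}{\pi q^3}\Big[\Big(q-\frac23\Big)^2+\frac49\big(4p^2-1\big)\Big],\qquad q=x^2+p^2 .
\]
It is nonnegative exactly when $p\ge\frac12$. For $p=1$ it is a positive density that is analytic in $S_1$ and has the same tails as $\Cau_1$. Nevertheless $\lambda_*=\frac12$.
\end{rem}

\begin{rem}
For Gaussian $\mu$, the singularities in Corollary \ref{cor1} occur only in infinite volume. In a finite box the mean of the $\omega_x$ is a Gaussian variable independent of their deviations from the mean. The averaged eigenvalue distribution is therefore a convolution with a Gaussian, and its density is entire.
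\end{rem}

\begin{rem}\label{stable}
Analyticity in $S_\lambda$ cannot be replaced by infinite differentiability in such a characterization. If $\hat\mu(t)=e^{-|t|^\alpha}$ with $0<\alpha<1$, then $\lambda_*(\mu)=0$, yet the DOSf is $C^\infty$ for every $a\in\Hop$. The short argument is in the Appendix.
\end{rem}

\begin{rem}
The hopping found in Theorem \ref{thm1} is either zero or an arbitrarily small, exponentially decaying perturbation of the finite range hopping $a_N+sb$ in \eqref{hoppings}, for some $N$ and $s$. The perturbation comes from the uniform boundedness principle and is not explicit. We do not decide whether it can be omitted, or whether Theorem \ref{thm1} holds for $d=1$. We also do not claim that the singularities lie on the real axis.
\end{rem}

\noindent The exact formula for Cauchy disorder goes back to Lloyd \cite{L}; see also Carmona--Lacroix \cite[Problem VI.5.5]{CL}. Kirsch--Krishna \cite{KK} extended it to general background operators and deduced analyticity in $S_\lambda$. Dolai \cite{D} allowed an arbitrary second convolution factor. On the Bethe lattice, Acosta--Klein \cite{AK} obtained a strip of analyticity for distributions near the Cauchy law.

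For other distributions, analyticity at strong disorder was proved by Constantinescu--Fr\"ohlich--Spencer \cite{CFS}, Bellissard--Hislop \cite{BH} and Kaminaga--Krishna--Nakamura \cite{KKN}. Smoothness at strong disorder or in the localized regime is the subject of Bovier--Campanino--Klein--Perez \cite{BCKP}, Dolai--Krishna--Mallick \cite{DKM} and, for correlated heavy-tailed potentials, Disertori--Fresta--Schonlau \cite{DFS}. All of these works give sufficient conditions for regularity.

The closest result we know in the opposite direction concerns free convolution. Belinschi--Benaych-Georges--Guionnet \cite{BBG} asked which laws give a positive analytic density when freely convolved with any other law. They showed that no freely infinitely divisible law of finite variance does. Their proof rests on the subordination equations of free convolution, which the operators \eqref{model} do not satisfy. We know of no earlier converse to the theorems of \cite{L,KK,D}.

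For Theorem \ref{thm1}, a mean field limit suggests where a singularity should be. This is not enough, since functions analytic in the strip can converge in the upper half-plane to a function with a pole in the strip. We need a bound that is uniform in the range of the hopping, and we derive it from the qualitative hypothesis. We couple independent layers and apply a separate analyticity lemma of Bernstein--Siciak type \cite{S}. This bounds the $k$-th power of a one-layer quantity, with an unknown constant that disappears on taking $k$-th roots (the tensor power trick).

For Theorem \ref{thm2} we dilute the lattice and let $d\to\infty$. The use of this limit for disordered systems goes back at least to Vlaming--Vollhardt \cite{VV}. It leads us to Pastur's equation \cite{P} and to the complex Burgers equation of free probability \cite{V,B}, whose characteristics we follow from below the real axis.

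\section{Proof of the results}
For a probability measure $\sigma$ and $\im z>0$, let $m_\sigma(z)=\int(x-z)^{-1}d\sigma(x)$. Put $\C_\lambda=\{\im z>-\lambda\}$. All extensions below are holomorphic and keep the name of the original function.

\begin{lem}\label{stieltjes}
Let $\lambda>0$.
\begin{itemize}
\item[(a)] $\mu$ has the factor $\Cau_\lambda$ if and only if $m_\mu$ extends to $\C_\lambda$ with $\im m_\mu\ge0$.
\item[(b)] If $\sigma$ is analytic in $S_\lambda$, then $m_\sigma$ extends to $\C_\lambda$. If its density is bounded by $C$ on $S_\lambda$ and $0<\lambda'<\lambda$, then $m_\sigma$ is bounded on $\C_{\lambda'}$ by a constant depending only on $C,\lambda,\lambda'$.
\end{itemize}
\end{lem}
\begin{proof}
(a) The residue theorem gives $m_{\Cau_\lambda*\mu'}(z)=m_{\mu'}(z+i\lambda)$, which proves one direction. Conversely, $m(z)=m_\mu(z-i\lambda)$ is holomorphic in the upper half-plane, has $\im m\ge0$, and satisfies $-iy\,m(iy)\to1$ as $y\to\infty$. By the Herglotz--Nevanlinna theorem, $m=m_{\mu'}$ for a probability measure $\mu'$. Hence $\mu=\Cau_\lambda*\mu'$.

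(b) Fix $E\in\R$ and $\lambda'<\ell<\lambda$. In the integral defining $m_\sigma$, replace the segment $[E-1,E+1]$ by the other three sides of the rectangle of depth $\ell$ below it. This extends $m_\sigma$ to $\{|\re z-E|<1,\ \im z>-\ell\}$, and these extensions agree on overlaps. For $\re z=E$ and $\im z>-\lambda'$ we get
\[
|m_\sigma(z)|\le1+\frac{C(2+2\ell)}{\min(1,\ell-\lambda')}.\qedhere
\]
\end{proof}

By (a), the set of $\lambda$ for which $\mu$ has the factor $\Cau_\lambda$ is a closed interval. It is bounded because $|\hat\mu(t)|\le e^{-\lambda|t|}$ for each such $\lambda$.

Let $G_a(x;z)=\E\langle e_0,(H^\omega_a-z)^{-1}e_x\rangle$, so that $G_a(0;\cdot)=m_{\nu_a}$. For $\im z>\|a\|_0$ the Neumann series gives
\begin{equation}\label{walk}
G_a(x;z)=\sum_{n\ge0}(-1)^n\sum_{w}I_w(z)\prod_{j=1}^na(w_j-w_{j-1}).
\end{equation}
The inner sum runs over walks $w=(w_0,\dots,w_n)$ from $0$ to $x$. If $n_y$ is the number of visits of $w$ to $y$, then
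\begin{equation}\label{Iw}
I_w(z)=\E\prod_{j=0}^n\frac1{\omega_{w_j}-z}=\prod_{y:\,n_y\ge1}\frac{m_\mu^{(n_y-1)}(z)}{(n_y-1)!}.
\end{equation}
We use \eqref{walk} to define $G_a$ for complex even $a$ as well. It is even in $x$, and it is holomorphic in $z$ and in any complex parameters on which $a$ depends linearly. Since $|I_w(z)|\le(\im z)^{-n-1}$, for every $\kappa\ge0$ we have
\begin{equation}\label{ct}
\sum_xe^{\kappa|x|}|G_a(x;z)|\le1\qquad\text{if }\im z\ge\|a\|_\kappa+1 .
\end{equation}

\medskip
\noindent{\bf Proof of (i)$\Rightarrow$(ii) in Theorems \ref{thm1} and \ref{thm2}.}
This direction is known \cite{L,KK,D}. If $\mu=\Cau_\lambda*\mu'$, then $m_\mu(z)=m_{\mu'}(z+i\lambda)$. By \eqref{walk} and \eqref{Iw}, $m_{\nu_a}(z)=m_{\nu'_a}(z+i\lambda)$ for large $\im z$, which is \eqref{lloyd}. The DOSf therefore extends to $S_\lambda$, where it is bounded by $1/\pi(\lambda-|\im z|)$. The same applies to the SSD $\mu*\mu_2$, which also has the factor $\Cau_\lambda$. \qed

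\medskip
For the converse in Theorem \ref{thm1} we need a form of the theorem of Bernstein and Siciak on separately analytic functions \cite{S}. A proof is included in the Appendix. Fix $z_1\in\C$ and write $D_R=\{|z-z_1|<R\}$.

\begin{lem}\label{cross}
Let $1<R'<R$. There is $r\in(0,1)$, depending only on $R$ and $R'$, with the following property. Let
\[
f(s,z)=\sum_{k,n\ge0}f_{k,n}\,s^k(z-z_1)^n
\]
be holomorphic and bounded on $\{|s|<2\}\times D_1$. Suppose that $f(s,\cdot)$ extends to $D_R$ for every $s\in[-1,1]$. Then
\[
\sup_{k,n}|f_{k,n}|\,r^k(R')^n<\infty .
\]
In particular, since $R'<R$ is arbitrary, $\partial_sf(0,\cdot)$ extends to $D_R$.
\end{lem}

From here to the end of the proof of Theorem \ref{thm1}, we assume that condition (ii) of that theorem holds and that (i) fails.

Taking $a=0$ shows that $m_\mu$ extends to $\C_\lambda$. By Lemma \ref{stieltjes}(a), $\im m_\mu$ is negative somewhere in $\C_\lambda$. It is positive in the upper half-plane, so $m_\mu$ takes a real value. By the open mapping theorem it takes a nonzero real value. Hence there are $z_0$ and $c\in\R$ with
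\begin{equation}\label{zero}
1+c\,m_\mu(z_0)=0,\qquad-\lambda<\im z_0\le0 .
\end{equation}
Set
\[
z_1=\re z_0+i(|c|+6),\qquad R=|c|+6+\lambda .
\]
Then $D_R\subset\C_\lambda$ and $1<|z_0-z_1|<R$. Choose $R_1,R_2$ with $|z_0-z_1|<R_1<R_2<R$, and let $r$ be given by Lemma \ref{cross} with $R'=R_2$. Note that \eqref{ct} holds throughout $D_1$ whenever $\|a\|_\kappa\le|c|+4$.

Write $x=(x',x_d)\in\Z^{d-1}\times\Z$, and call the sets $\{x_d=j\}$ layers. With $B_N=\{(x',0):0<|x'|\le N\}$, define
\begin{equation}\label{hoppings}
a_N=\frac{c}{|B_N|}\mathbf 1_{B_N},\qquad b=\mathbf 1_{\{(0,1),(0,-1)\}} .
\end{equation}
Thus $a_N$ acts within layers, $b$ joins adjacent layers, $\|a_N\|_0=|c|$ and $\|b\|_0=2$. For $z\in D_1$ put
\[
q_N(x';z)=G_{a_N}((x',0);z),\qquad Q_N(z)=\sum_{x'}q_N(x';z).
\]
None of $z_1,R,R_1,R_2,r$ depends on $N$.

\begin{lem}\label{meanfield}
For $z\in D_1$, $\displaystyle\lim_{N\to\infty}Q_N(z)=\frac{m_\mu(z)}{1+c\,m_\mu(z)}$.
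\end{lem}
\begin{proof}
By \eqref{walk}, $Q_N(z)=\sum_n(-c)^n\langle I_w(z)\rangle_n$. Here $\langle\cdot\rangle_n$ is the average over walks of $n$ independent steps, each uniform in $B_N$. Such a walk repeats a site with probability at most $n^2/|B_N|$. If it does not, then $I_w=m_\mu^{n+1}$. The $n$-th term is bounded by $|c|^n(|c|+5)^{-n-1}$, so dominated convergence applies.
\end{proof}

The next lemma transfers the hypothesis from the diagonal to all entries of the averaged Green's function.

\begin{lem}\label{entries}
Fix $N\ge1$ and $\eta>0$. Let $G_{k,n}(x)$ be the coefficient of $s^k(z-z_1)^n$ in the Taylor series of $G_{a_N+sb}(x;z)$. There is $C=C(N,\eta)\ge1$ such that
\begin{equation}\label{first}
|G_{k,n}(x)|\le C\,e^{\eta|x|}\,r^{-k}R_2^{-n}\qquad\text{for all }k,n,x .
\end{equation}
\end{lem}
\begin{proof}
Let $h\in\Hop_\eta$ with $\|h\|_\eta\le1$. By \eqref{ct}, the function
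\[
F_h(s,z)=\sum_xh(x)G_{a_N+sb}(x;z)
\]
is holomorphic and bounded by $\|h\|_\eta$ on $\{|s|<2\}\times D_1$.

Fix $s\in[-1,1]$ and consider $f(\sigma,z)=G_{a_N+sb+\sigma h}(0;z)$. By \eqref{ct} it is holomorphic and bounded on $\{|\sigma|<2\}\times D_1$. For real $\sigma$ the hopping $a_N+sb+\sigma h$ belongs to $\Hop$. So (ii) and Lemma \ref{stieltjes}(b) show that $f(\sigma,\cdot)$ extends to $D_R$. By Lemma \ref{cross}, $\partial_\sigma f(0,\cdot)$ extends to $D_R$ too.

We compute this derivative. Let $K(x,y)$ be the matrix of $(H^\omega_{a_N+sb}-z)^{-1}$. Stationarity gives $\E\,K(0,x)K(y,0)=\E\,K(0,-y)K(-y,x-y)$. The resolvent identity then yields
\begin{align*}
\partial_\sigma f(0,z)&=-\sum_{x,y}h(y-x)\,\E\,K(0,x)K(y,0)\\
&=-\sum_uh(u)\,\E\,K^2(0,u)=-\partial_zF_h(s,z).
\end{align*}
The sums converge absolutely because $h\in\ell^1$ and $K$ is bounded by $1/\im z$. Taking a primitive in the disc, we see that $F_h(s,\cdot)$ extends to $D_R$ for every $s\in[-1,1]$.

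Now apply Lemma \ref{cross} to $F_h$. It shows that
\[
\sup_{k,n}\;r^kR_2^n\Big|\sum_xh(x)G_{k,n}(x)\Big|<\infty .
\]
By linearity this holds for every $h\in\Hop_\eta$, and $r$ does not depend on $h$. For fixed $k,n$ the sum is a bounded real-linear functional of $h$, by Cauchy's estimates. The uniform boundedness principle bounds the supremum by $C\|h\|_\eta$. Take $h=\frac12(\mathbf 1_{\{x\}}+\mathbf 1_{\{-x\}})$ and use that $G_{k,n}$ is even.
\end{proof}

We have no control of $C(N,\eta)$. The independence of the layers removes it.

\begin{prop}\label{apriori}
For every $N$, the function $Q_N$ extends to $D_{R_1}$ and satisfies $|Q_N|\le e/r$ there.
\end{prop}
\begin{proof}
Consider the coefficient of $s^k$ in the expansion \eqref{walk} of $G_{a_N+sb}((x',k);z)$. A contributing walk takes exactly $k$ steps between layers and ends in layer $k$, so all these steps go upward. It therefore consists of $k+1$ walks in the distinct layers $0,1,\dots,k$, and $I_w$ is the product of their weights. Hence
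\begin{equation}\label{power}
\sum_nG_{k,n}(x',k)\,(z-z_1)^n=(-1)^k\,q_N^{*(k+1)}(x';z),
\end{equation}
where the convolution power is taken on $\Z^{d-1}$. The sum of the right side over $x'$ is $(-1)^kQ_N(z)^{k+1}$.

Choose $\kappa>0$ with $|c|e^{\kappa N}\le|c|+4$. By \eqref{ct}, $\sum_{x'}e^{\kappa|x'|}|q_N(x';z)|\le1$ on $D_1$. The same bound holds for every convolution power of $q_N$. Cauchy's estimates and \eqref{power} give
\begin{equation}\label{second}
|G_{k,n}(x',k)|\le e^{-\kappa|x'|}.
\end{equation}

Define $\vartheta\in(0,1)$ by $R_2^{1-\vartheta}=R_1$, and apply Lemma \ref{entries} with $\eta=\min(1,\vartheta\kappa/2)$. Raise \eqref{first} to the power $1-\vartheta$, raise \eqref{second} to the power $\vartheta$, and multiply. This gives
\[
|G_{k,n}(x',k)|\le C\,(e/r)^k\,e^{-\vartheta\kappa|x'|/2}\,R_1^{-n}.
\]
Summing over $x'$, we find that the $n$-th Taylor coefficient of $Q_N^{k+1}$ at $z_1$ has modulus at most $C'(e/r)^kR_1^{-n}$. The constant $C'$ depends on $N$ but not on $k$ or $n$.

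The case $k=0$ shows that $Q_N$ extends to $D_{R_1}$. For general $k$ and $z\in D_{R_1}$ we obtain
\[
|Q_N(z)|^{k+1}\le\frac{C'(e/r)^k}{1-|z-z_1|/R_1}.
\]
Take $(k+1)$-th roots and let $k\to\infty$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm1}.}
By Proposition \ref{apriori}, Lemma \ref{meanfield} and Vitali's theorem, $Q_N$ converges on $D_{R_1}$ to a holomorphic function $Q$. The identity
\[
Q\,(1+c\,m_\mu)=m_\mu
\]
holds on $D_1$, hence on $D_{R_1}$. By \eqref{zero}, at $z_0\in D_{R_1}$ the left side vanishes and the right side does not. This contradiction proves (ii)$\Rightarrow$(i). \qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor1}.}
By \eqref{lloyd}, $W(a,\mu)\ge\lambda_*(\mu)$ for all $a$. For each $\lambda>\lambda_*(\mu)$, Theorem \ref{thm1} gives an $a\in\Hop$ with $W(a,\mu)\le\lambda$. Finally, $\Cau_\lambda*\mu'$ has infinite first absolute moment when $\lambda>0$. A law with a finite first moment therefore has $\lambda_*=0$. \qed

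\medskip
We turn to Theorem \ref{thm2}. From now on we assume condition (ii) of that theorem, for measures $\mu_2$ with at most two points in their support. The variables $\omega_x$ still have law $\mu$.

For a walk $w$ of $n$ steps and $t\ge0$, let
\[
J_w(t)=\int\E\exp\Big(-i\sum_{j=0}^nt_j\omega_{w_j}\Big)\,dt_1\cdots dt_n,
\]
where the integral is over $t_0,\dots,t_n\ge0$ with sum $t$. Then
\begin{equation}\label{Jw}
|J_w(t)|\le\frac{t^n}{n!},\qquad I_w(z)=i^{n+1}\int_0^\infty e^{izt}J_w(t)\,dt .
\end{equation}
Both $I_w$ and $J_w$ depend only on which of the sites $w_j$ coincide.

Let $\mathcal P_k$ be the set of the $(2k-1)!!$ pairings of $\{1,\dots,2k\}$. To $\pi\in\mathcal P_k$ attach a closed nearest neighbour walk in which the two steps of each pair are opposite and different pairs use different axes. Write $I_\pi,J_\pi$ for its weights and $v(\pi)$ for the number of sites it visits. We claim that
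\begin{equation}\label{v}
v(\pi)\ge k+1,\quad\text{with equality if and only if $\pi$ is noncrossing.}
\end{equation}

Indeed, the position at time $j$ determines, and is determined by, the set $O_j$ of pairs $\{p,q\}$ with $p\le j<q$. Each of the $k$ steps that open a pair produces a new set. If $\pi$ is noncrossing, closing a pair restores the set present just before that pair was opened. If two pairs $\{p,q\}$ and $\{p',q'\}$ satisfy $p<p'<q<q'$, then $O_q$ contains the second and not the first, unlike every earlier set. This proves \eqref{v}. Also $v(\pi)\le2k$ for $k\ge1$, since the walk is closed.

For $\tau\ge0$, $\theta\in[0,1]$ and $t\ge0$, define
\begin{equation}\label{Phi}
\Phi_{\tau,\theta}(t)=\sum_{k\ge0}(-\tau)^k\sum_{\pi\in\mathcal P_k}\theta^{\,v(\pi)-k-1}J_\pi(t),
\end{equation}
with $0^0=1$. The $k$-th term has modulus at most $(\tau t^2/2)^k/k!$, so $\Phi$ is continuous in $(\tau,\theta,t)$.

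\begin{lem}\label{dilute}
There are probability measures $\nu_{\tau,\theta}$ with $\hat\nu_{\tau,\theta}(t)=\Phi_{\tau,\theta}(t)$ for $t\ge0$. For each $0<\lambda'<\lambda$ there is $M<\infty$ such that all the functions $\theta\,m_{\nu_{\tau,\theta}}$ extend to $\C_{\lambda'}$ and are bounded there by $M$.
\end{lem}
\begin{proof}
By (ii) and Lemma \ref{stieltjes}(b), there is $M$ such that the Stieltjes transforms of the measures $\nu_{d,g,\mu_2}$ lie in the set $\mathcal F$ of holomorphic functions on $\C_{\lambda'}$ bounded by $M$. By Vitali's theorem, a sequence in $\mathcal F$ that converges on some upper half-plane converges locally uniformly to an element of $\mathcal F$.

Let $\theta\in(0,1]$ and $\mu_2=\theta\delta_0+(1-\theta)\delta_u$, and let $u\to\infty$. Denote by $v(w)$ the number of sites visited by $w$. For $\im z>2dg$, formulas \eqref{walk} and \eqref{Iw} and dominated convergence show that the Stieltjes transform of $\nu_{d,g,\mu_2}$ tends to
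\[
\sum_n(-g)^n\sum_w\theta^{v(w)}I_w(z).
\]
The inner sum is over closed nearest neighbour walks of $n$ steps from $0$.

This limit is $\theta\,m_{\sigma_d}(z)$, where $\sigma_d$ is defined as follows. Keep the origin, keep every other site independently with probability $\theta$, and restrict $g\Delta+V^\omega$ to the kept sites. Then $\sigma_d$ is the averaged spectral measure of $e_0$ for this operator. Thus $\theta\,m_{\sigma_d}\in\mathcal F$. The Dyson series in $g\Delta$ gives
\begin{equation}\label{dyson}
\hat\sigma_d(t)=\sum_k(-g^2)^k\sum_{w\text{ closed, }2k\text{ steps}}\theta^{\,v(w)-1}J_w(t).
\end{equation}

Now fix $\tau>0$, take $g^2=\tau/(2d\theta)$, and let $d\to\infty$. The steps of a closed walk can be grouped in opposite pairs. So there are at most $(2k-1)!!\,(2d)^k$ closed walks of $2k$ steps, and the $k$-th term of \eqref{dyson} is bounded by $(\tau t^2/2\theta)^k/k!$ for all $d$. Only $O_k(d^{k-1})$ of these walks use fewer than $k$ axes. Each of the others is attached to a unique pairing, and each pairing accounts for $2^kd(d-1)\cdots(d-k+1)$ of them. Hence $\hat\sigma_d(t)\to\Phi_{\tau,\theta}(t)$.

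By L\'evy's continuity theorem, $\sigma_d$ converges weakly to a probability measure $\nu_{\tau,\theta}$, and so $\theta\,m_{\nu_{\tau,\theta}}\in\mathcal F$. The cases $\tau=0$ and $\theta=0$ follow by a further limit, using the continuity of $\Phi$.
\end{proof}

We want to set $\theta=0$, where only noncrossing pairings survive. The bound $M/\theta$ on $m_{\nu_{\tau,\theta}}$ does not allow this directly. Put $f(\tau,z)=m_{\nu_{\tau,0}}(z)$, so that $f(0,\cdot)=m_\mu$.

\begin{lem}\label{cheb}
For each $\tau\ge0$ the function $f(\tau,\cdot)$ extends to $\C_\lambda$, and $f$ is continuous on $[0,\infty)\times\C_\lambda$.
\end{lem}
\begin{proof}
Fix $T>0$ and $0<\lambda''<\lambda'<\lambda$, and let $\tau\le T$. The function $\Psi(\theta,z)=\theta\,m_{\nu_{\tau,\theta}}(z)$ is bounded by $M$ on $[0,1]\times\C_{\lambda'}$. It is continuous there by Vitali's theorem.

Let $c_n(z)$ and $\gamma_n(t)$ be the coefficients of $\Psi(\theta,z)$ and $\theta\Phi_{\tau,\theta}(t)$ with respect to the Chebyshev polynomials $T_n(2\theta-1)$. Then $c_n$ is holomorphic on $\C_{\lambda'}$, $|c_n|\le2M$ and $|\gamma_n|\le2$. Moreover
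\[
c_n(z)=i\int_0^\infty e^{izt}\gamma_n(t)\,dt,\qquad\im z>0 .
\]
After multiplication by $\theta$, the $k$-th term of \eqref{Phi} is a polynomial in $\theta$ of degree at most $\max(k,1)$. For $n\ge2$, only the terms with $k\ge n$ contribute to $\gamma_n$. Therefore
\[
|\gamma_n(t)|\le2\sum_{k\ge n}\frac{(Tt^2/2)^k}{k!}\le2^{1-n}e^{Tt^2}.
\]
Splitting the integral at $t=\sqrt{n/2T}$ gives
\[
|c_n(z)|\le2\big(\sqrt e/2\big)^n+2e^{-\sqrt{n/2T}},\qquad\im z\ge1 .
\]
By the three lines theorem, $|c_n(z)|\le Ce^{-\beta\sqrt n}$ on $\C_{\lambda''}$. The constants $C,\beta>0$ depend only on $T,M,\lambda',\lambda''$.

The derivative of $T_n(2\theta-1)$ is bounded by $2n^2$ on $[0,1]$. The Chebyshev series of $\Psi$ can thus be differentiated term by term. It follows that $\partial_\theta\Psi(0,z)$ is holomorphic on $\C_{\lambda''}$ and bounded uniformly in $\tau\le T$. For $\im z>0$ it equals $\lim_{\theta\to0}m_{\nu_{\tau,\theta}}(z)=f(\tau,z)$.

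In the upper half-plane $f$ is continuous in $\tau$, so Vitali's theorem gives joint continuity on $[0,T]\times\C_{\lambda''}$. Since $T$ and $\lambda''$ are arbitrary, the lemma follows.
\end{proof}

\begin{lem}\label{burgers}
The function $f$ is $C^1$ on $[0,\infty)\times\C_\lambda$ and satisfies $\partial_\tau f=f\,\partial_zf$ there.
\end{lem}
\begin{proof}
Let $\im z>2\sqrt\tau$. The number of noncrossing pairings in $\mathcal P_k$ is at most $4^k$. By \eqref{Jw}, \eqref{v} and \eqref{Phi},
\[
f(\tau,z)=\sum_k\tau^k\sum_{\pi\in\mathcal P_k\text{ noncrossing}}I_\pi(z),
\]
and the series converges absolutely.

The walk attached to a noncrossing pairing is the contour walk of a rooted plane tree with $k$ edges, and every such tree occurs once. A vertex with $j$ children is visited $j+1$ times. By \eqref{Iw} it contributes the factor $m_\mu^{(j)}(z)/j!$. Decomposing the tree at its root gives Pastur's equation
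\[
f=\sum_{j\ge0}\frac{m_\mu^{(j)}(z)}{j!}(\tau f)^j=m_\mu(z+\tau f).
\]
The Taylor series converges because $|\tau f|\le\tau/\im z<\im z$.

Put $p=m_\mu'(z+\tau f)$. Since $\im f>0$, we have $|\tau p|\le\tau(\im z)^{-2}<1$. Differentiation gives $(1-\tau p)\,\partial_\tau f=pf$ and $(1-\tau p)\,\partial_zf=p$. Consequently
\[
f(\tau,z)=m_\mu(z)+\int_0^\tau f(\tau',z)\,\partial_zf(\tau',z)\,d\tau'
\]
for $\im z>2\sqrt\tau$. By Lemma \ref{cheb} and Cauchy's formula, the integrand is continuous on $[0,\infty)\times\C_\lambda$ and both sides are holomorphic on $\C_\lambda$. The identity therefore holds on all of $\C_\lambda$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm2}.}
By Lemma \ref{cheb}, $m_\mu=f(0,\cdot)$ extends to $\C_\lambda$. Suppose that $\im m_\mu(\zeta)<0$ for some $\zeta\in\C_\lambda$. Consider the characteristic
\[
z(\tau)=\zeta-\tau\,m_\mu(\zeta),\qquad\tau\ge0 .
\]
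Its imaginary part increases to infinity, so it stays in $\C_\lambda$. By Lemma \ref{burgers}, the function $\varphi(\tau)=f(\tau,z(\tau))-m_\mu(\zeta)$ solves the linear equation
\[
\varphi'(\tau)=\varphi(\tau)\,\partial_zf(\tau,z(\tau)),\qquad\varphi(0)=0 .
\]
Hence $f(\tau,z(\tau))=m_\mu(\zeta)$ for all $\tau$.

For large $\tau$ the point $z(\tau)$ lies in the upper half-plane. There $f(\tau,\cdot)$ is the Stieltjes transform of a probability measure, so its imaginary part is positive. This is a contradiction. Thus $\im m_\mu\ge0$ on $\C_\lambda$, and Lemma \ref{stieltjes}(a) gives (i). \qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor2}.}
The upper bound is \eqref{lloyd}. If the upper limit were smaller than $-\lambda_*(\mu)$, there would be $\lambda>\lambda_*(\mu)$ and $C$ with
\[
|\hat\nu_{d,g,\mu_2}(t)|\le Ce^{-\lambda|t|}\qquad\text{for all }t,d,g,\mu_2 .
\]
Fourier inversion would give condition (ii) of Theorem \ref{thm2}. Then $\mu$ would have the factor $\Cau_\lambda$, which is impossible. \qed

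\appendix
\section{Appendix}
\noindent{\bf Proof of Lemma \ref{cross}.}
We may assume $|f|\le1$. Write $f=\sum_nf_n(s)(z-z_1)^n$, so that $|f_n|\le1$ on $\{|s|<2\}$. For $n\ge1$ the functions $u_n=\frac1n\log|f_n|$ are nonpositive, and each is subharmonic or identically $-\infty$. The hypothesis says that $\limsup_nu_n\le-\log R$ on $[-1,1]$.

Let $U=\{|s|<3/2\}\setminus[-1,1]$, and let $\varpi_s$ be the harmonic measure of $U$ at $s\in U$. Then $u_n(s)\le\int_{[-1,1]}u_n\,d\varpi_s$, and Fatou's lemma gives
\[
\limsup_nu_n(s)\le-\varpi_s([-1,1])\log R .
\]
The origin is a regular boundary point of $U$, so $\varpi_s([-1,1])\to1$ as $s\to0$. Put $R''=(R+R')/2$. We can thus choose $r\in(0,\frac12)$, depending only on $R$ and $R'$, such that $\limsup_nu_n\le-\log R''$ on the whole disc $\{|s|<2r\}$.

Hartogs' lemma \cite[Theorem 1.6.13]{H} states the following. If subharmonic functions $u_n$ on an open set are locally uniformly bounded above and $\limsup u_n\le A$ pointwise, then on each compact subset $u_n\le A+\varepsilon$ for all large $n$. Hence $|f_n|\le(R')^{-n}$ on $\{|s|\le r\}$ for all large $n$. Cauchy's estimates give $|f_{k,n}|\le r^{-k}(R')^{-n}$ for those $n$, and $|f_{k,n}|\le r^{-k}$ for the finitely many others. \qed

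\medskip
\noindent{\bf Proof of Remark \ref{stable}.}
Since $\hat\mu$ does not decay exponentially, $\lambda_*(\mu)=0$. Write $\omega_x=\ell_x\xi_x$ with all factors independent, where $\xi_x$ has law $\Cau_1$ and $\ell_x>0$ satisfies $\E e^{-t\ell_x}=e^{-t^\alpha}$ for $t\ge0$. Restrict all operators to a finite box $\Lambda$, and let $L$ be multiplication by $\ell_x$. As in \cite{KK,D}, use the Trotter formula and average over $\xi$:
\[
\E_\xi\Tr e^{-itH^\omega_a}=\lim_{n\to\infty}\Tr\big(e^{-it\Delta_a/n}e^{-|t|L/n}\big)^n .
\]
By H\"older's inequality for Schatten norms, the modulus of the right side is at most $\Tr e^{-|t|L}$. Average over $\ell$, divide by $|\Lambda|$, and let $\Lambda$ increase to $\Z^d$. This gives $|\hat\nu_a(t)|\le e^{-|t|^\alpha}$, so the DOSf is $C^\infty$. \qed

\end{document}
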